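# Consistency of a Learned Distance Metric by a Volume Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of Bian and Tao's theorem that a metric learned by empirical loss minimization is consistent. We shrink the feasible set towards the learned metric and draw a random point from the shrunken set. The empirical risk of this point is nearly minimal by convexity, and it is close to the expected risk by a comparison of volumes. These two inequalities give consistency under the original conditions, whether or not the best metric is unique. No uniform law of large numbers, finite cover or Lipschitz estimate is needed.

## 1 Introduction

Nearest-neighbor classifiers and clustering methods depend on the distance they use, and this distance is often learned from labeled instances. Bian and Tao [2011] proposed to learn it by minimizing a convex loss averaged over all training pairs. Their main theorem (their Theorem 3.3) states that the learned metric converges in probability to the best one. They derive it from a root-$n$ bound on the deviation of the empirical risk at each *fixed* metric (their Theorem 3.1). However, their inequality (24) applies this bound to the *learned* metric, which depends on the training set. That step needs a further argument, and it is the main difficulty of the theorem.

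Several tools are available for such a step, e.g., the finite covers of [Wald, 1949; Chafaï and Concordet, 2007] and the passage from pointwise to uniform convergence of convex functions [Niemiro, 1992; Hjort and Pollard, 1993]. Convex estimators with several arguments or with constraints are studied in [Bose, 1998; Brunel, 2025]. Generalization bounds for related formulations of metric learning appear in [Bian and Tao, 2012; Cao *et al.*, 2012; Verma and Branson, 2015]. The usual arguments control the empirical risk at all points of a set simultaneously.

In this paper, we control it only on average. We perturb the learned metric so that its distribution, given the training set, has a bounded density. The bound for fixed metrics can then be integrated. The ingredients have earlier sources. Shrinking a convex set towards an optimum and comparing volumes is how Blum and Kalai [1999] analyze universal portfolios. Comparing a data-dependent distribution with a fixed one is the principle of PAC-Bayesian analysis [McAllester, 1999; Catoni, 2007]. Our contribution is to combine them into a consistency proof of a few lines, which uses no result from these papers or from [Bian and Tao, 2011].

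## 2 Loss Function based Metric Learning

We recall the framework of [Bian and Tao, 2011]. The training set $\mathcal Z$ consists of $n\ge2$ i.i.d. observations $z_i=(x_i,y_i)$, with $x_i\in\mathbb R^p$ and $y_i$ in a finite set. Below, $z=(x,y)$ and $z'=(x',y')$ are independent observations from the same distribution. We put $r=1$ if $y=y'$ and $r=-1$ otherwise.

### 2.1 Empirical Risk

Write $X=(M,c)$ for a symmetric $p\times p$ matrix and a real threshold. These pairs form a Euclidean space of dimension $d=p(p+1)/2+1$. For a loss function $\ell:\mathbb R\to\mathbb R$, define

$$f_X(x,x')=c-(x-x')^TM(x-x'),\qquad h_X(z,z')=\ell\big(rf_X(x,x')\big).$$

With $m=n(n-1)/2$, the expected and empirical risks are

$$\mathcal R(X)=\mathbb E\,h_X(z,z'),\qquad \hat{\mathcal R}(X)=\frac1m\sum_{i<j}h_X(z_i,z_j).$$

Thus $\mathbb E\hat{\mathcal R}(X)=\mathcal R(X)$ for each fixed $X$. The conditions of the framework are

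$$\ell\text{ is convex},\qquad \ell(u)\le a_0|u|+b_0,\qquad \mathbb E\|x\|^4<\infty,\tag{1}$$

where $a_0,b_0>0$. They are in force throughout Sections 2 and 3.

### 2.2 Metric Estimation

For a constant $\alpha>0$, the feasible set is

$$\mathcal Q=\{(M,c)\mid 0\preceq M\preceq\alpha I,\ 0\le c\le\alpha\}.$$

It is compact and convex, and it has positive $d$-dimensional volume because $(\alpha I/2,\alpha/2)$ is an interior point.

**Property 2.1.** *Both risks are convex, and they are continuous on $\mathcal Q$. There is a constant $K$ such that $\mathbb E h_X^2\le K^2$, and hence $|\mathcal R(X)|\le K$, for all $X\in\mathcal Q$.*

*Proof.* Convexity gives $\ell(u)\ge2\ell(0)-\ell(-u)$, so for some $b_1>0$,

$$|\ell(u)|\le a_0|u|+b_1.\tag{2}$$

In particular, every $h_X$ is integrable. For $X\in\mathcal Q$,

$$|h_X|\le H:=a_0\alpha\big(1+\|x-x'\|^2\big)+b_1,$$

and we take $K^2=\mathbb EH^2<\infty$. Since $f_X$ is linear in $X$, the map $X\mapsto h_X$ is convex and continuous. Averaging preserves convexity, and dominated convergence gives continuity on $\mathcal Q$. □

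The learned pair $\hat X=(\hat M,\hat c)$ is any minimizer of $\hat{\mathcal R}$ on $\mathcal Q$, chosen measurably. Let $\mathcal R^\star$ be the minimum of $\mathcal R$ on $\mathcal Q$, and let $\mathcal Q^\star\subseteq\mathcal Q$ be the set where it is attained. Bian and Tao assume that the best pair over all $M\succeq0$, $c\ge0$ lies in $\mathcal Q$. Under this assumption, every element of $\mathcal Q^\star$ is such a best pair.

## 3 Consistency

We first prove the root-$n$ bound for a fixed metric, and then integrate it to obtain consistency. Throughout, $\Delta=\hat{\mathcal R}-\mathcal R$.

### 3.1 Convergence of the Empirical Risk

The following is Theorem 3.1 of [Bian and Tao, 2011] with an explicit constant. The calculation is the classical one for U-statistics [Hoeffding, 1948].

**Theorem 3.1.** *For every $X\in\mathcal Q$, we have $\mathbb E\,\Delta(X)^2\le4K^2/n$.*

*Proof.* Expand the variance of $\hat{\mathcal R}(X)$ into covariances. Disjoint index pairs contribute zero, by independence. Each pair meets $2n-3$ pairs, including itself, and each covariance is at most $K^2$ by the Cauchy–Schwarz inequality. The variance is therefore at most $(2n-3)K^2/m\le4K^2/n$. □

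The Cauchy–Schwarz and Markov inequalities give the following.

**Corollary 3.2.** *For every $X\in\mathcal Q$, we have $\mathbb E|\Delta(X)|\le2K/\sqrt n$, and thus $\Delta(X)=\mathcal O_p(1/\sqrt n)$.*

### 3.2 Consistency of the Learned Metric

**Theorem 3.3.** *The learned pair satisfies $\operatorname{dist}(\hat X,\mathcal Q^\star)\xrightarrow{P}0$. In particular, if the best pair $(M^\star,c^\star)$ is unique, then $(\hat M,\hat c)\xrightarrow{P}(M^\star,c^\star)$.*

*Proof.* Let $U$ be uniform on $\mathcal Q$ and independent of $\mathcal Z$. Put

$$T=(1-t)\hat X+tU,\qquad t=n^{-1/(2d+2)}.$$

Given $\mathcal Z$, the point $T$ is uniform on $(1-t)\hat X+t\mathcal Q$, which is a subset of $\mathcal Q$ of volume $t^d\operatorname{vol}\mathcal Q$. Enlarging the domain of integration to $\mathcal Q$ and using Fubini's theorem and Corollary 3.2, we get

$$\mathbb E|\Delta(T)|\le\frac1{t^d\operatorname{vol}\mathcal Q}\int_{\mathcal Q}\mathbb E|\Delta(X)|\,dX\le\frac{2K}{t^d\sqrt n}=2Kt.\tag{3}$$

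Fix $X^\star\in\mathcal Q^\star$. Since $\hat{\mathcal R}$ is convex and $\hat{\mathcal R}(\hat X)\le\hat{\mathcal R}(X^\star)$,

$$\mathbb E\hat{\mathcal R}(T)\le(1-t)\,\mathbb E\hat{\mathcal R}(X^\star)+t\,\mathbb E\hat{\mathcal R}(U)=(1-t)\mathcal R^\star+t\,\mathbb E\mathcal R(U)\le\mathcal R^\star+2Kt.\tag{4}$$

By (3) and (4), the nonnegative variable $\mathcal R(T)-\mathcal R^\star$ has mean at most $4Kt$.

Given $\varepsilon>0$, continuity and compactness provide $\gamma>0$ such that $\mathcal R-\mathcal R^\star\ge\gamma$ at all points of $\mathcal Q$ at distance at least $\varepsilon$ from $\mathcal Q^\star$. By Markov's inequality,

$$P\big(\operatorname{dist}(T,\mathcal Q^\star)\ge\varepsilon\big)\le4Kt/\gamma\to0.$$

As $\|T-\hat X\|\le t\operatorname{diam}\mathcal Q\to0$, the theorem follows. □

The same estimate bounds the risk of the learned metric itself, although this is not needed for consistency.

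**Corollary 3.4.** *For every $n\ge2$, we have $\mathbb E\mathcal R(\hat X)-\mathcal R^\star\le8Kn^{-1/(2d+2)}$.*

*Proof.* Let $V=2\hat X-U$, so that $\hat X=(T+tV)/(1+t)$. From $f_V=2f_{\hat X}-f_U$ and (2), we get $|h_V|\le3H$, so $\mathcal R(V)-\mathcal R^\star\le4K$. Convexity then gives

$$\mathcal R(\hat X)-\mathcal R^\star\le\mathcal R(T)-\mathcal R^\star+4Kt.$$

The right side has mean at most $8Kt$. □

## 4 Example Losses

We specialize the results to the two losses used by Bian and Tao, and then examine the role of convexity.

### 4.1 The Log Loss and the Smoothed Hinge Loss

The log loss is $\ln(1+e^{-u})$. The smoothed hinge loss equals $1/2-u$ for $u<0$, $(1-u)^2/2$ for $0\le u\le1$, and $0$ for $u>1$. Both are convex and satisfy (2) with $a_0=b_1=1$. Since $\|x-x'\|^2\le2\|x\|^2+2\|x'\|^2$, all results of Section 3 hold for them with

$$K=1+\alpha+4\alpha\sqrt{\mathbb E\|x\|^4}.$$

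### 4.2 The Nonconvex Case

Convexity is a standing condition in [Bian and Tao, 2011]. It is used in both of their proofs, but it is not repeated in the theorem statements. It can be weakened to continuity, but it cannot simply be omitted.

**Property 4.1.** *Theorem 3.3 holds for every continuous loss satisfying (2), provided that $\mathbb E\|x\|^4<\infty$. It can fail for a bounded measurable loss.*

*Proof.* For a continuous loss, only (4) needs a replacement. Let $\omega_t(z,z')$ be the maximum of $|h_X(z,z')-h_{X'}(z,z')|$ over $X,X'\in\mathcal Q$ with $\|X-X'\|\le t\operatorname{diam}\mathcal Q$. Then

$$\mathbb E\hat{\mathcal R}(T)\le\mathbb E\hat{\mathcal R}(\hat X)+\mathbb E\omega_t\le\mathcal R^\star+\mathbb E\omega_t.$$

Uniform continuity on $\mathcal Q$ gives $\omega_t\to0$ pointwise, and $\omega_t\le2H$. Hence $\mathbb E\omega_t\to0$, and the proof ends as before.

For the second claim, take $x\equiv0$, $\alpha=3$, and two labels for which $q=P(y=y')$ is irrational. Let $C=([1,2]\setminus\{1+q\})\cup\{3\}$. Define $\tau(3)=q$, and $\tau(c)=c-1$ on the rest of $C$. Put $\ell(c)=(1-\tau(c))^2$ and $\ell(-c)=\tau(c)^2$ for $c\in C$, and $\ell=1$ elsewhere. Then

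$$\mathcal R(M,c)=(\tau(c)-q)^2+q(1-q)\quad\text{for }c\in C,$$

and $\mathcal R(M,c)=1$ for all other $c\ge0$. So the only best threshold is $3$. The same formulas hold for $\hat{\mathcal R}$, with $q$ replaced by the fraction $\hat q$ of equally labeled training pairs and $\tau$ unchanged. Since $\hat q$ is rational, $\hat c=1+\hat q\le2$ for every $n$. □

## 5 Comparison with Earlier Proofs

The shortest complete proofs that we know come from specializing general arguments. Like ours, they start from Property 2.1 and a law of large numbers for pair averages. They then handle the dependence of $\hat X$ on the training set as follows.

| Argument | Steps from a fixed metric to the learned one |
|---|---|
| Finite net (standard) | Prove that the loss is Lipschitz, bound the random Lipschitz constant of $\hat{\mathcal R}$, choose a net, and take a union bound |
| [Wald, 1949] | Bound the loss from below near each nonoptimal point, apply the law of large numbers to these bounds, extract a finite subcover, and take a union bound |
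| [Hjort and Pollard, 1993] | Invoke a separate theorem that pointwise convergence in probability of convex functions is uniform on compact sets |
| [Cao *et al.*, 2012] | Reduce to independent blocks, symmetrize, apply the contraction inequality, and bound a Rademacher average |
| This paper | Inequalities (3) and (4) |

Inequality (3) enlarges a domain of integration, and (4) is the definition of convexity. The factor $t^{-d}$ does the work of a covering number, but it comes directly from the scaling of volume. We never have to bound the oscillation of the empirical risk or the maximum of several deviations.

The earlier tools also give conclusions beyond the theorem. Wald's method yields almost sure convergence. Rademacher averages yield a root-$n$ rate for the excess risk, which is the rate suggested by the intermediate inequality (24) of [Bian and Tao, 2011]. That rate is not part of their theorem statements, and Corollary 3.4 is slower.

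## 6 Conclusion

We have proved both theorems of Bian and Tao under their original conditions: the empirical risk converges at rate root-$n$, and the learned metric is consistent. The second follows from the first by evaluating the risks at one random point near the learned metric. This also closes the gap in the original proof.

## References

[Bian and Tao, 2011] Wei Bian and Dacheng Tao. Learning a distance metric by empirical loss minimization. In *IJCAI*, 2011.

[Bian and Tao, 2012] Wei Bian and Dacheng Tao. Constrained empirical risk minimization framework for distance metric learning. *IEEE Trans. Neural Netw. Learn. Syst.*, 23(8):1194–1205, 2012.

[Blum and Kalai, 1999] Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[Bose, 1998] Arup Bose. Bahadur representation of $M_m$ estimates. *Ann. Statist.*, 26(2):771–777, 1998.

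[Brunel, 2025] Victor-Emmanuel Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

[Cao *et al.*, 2012] Qiong Cao, Zheng-Chu Guo, and Yiming Ying. Generalization bounds for metric and similarity learning. arXiv:1207.5437, 2012.

[Catoni, 2007] Olivier Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[Chafaï and Concordet, 2007] Djalil Chafaï and Didier Concordet. On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference*, 2007. arXiv:math/0507102.

[Hjort and Pollard, 1993] Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

[Hoeffding, 1948] Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

[McAllester, 1999] David McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

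[Niemiro, 1992] Wojciech Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 20(3):1514–1533, 1992.

[Verma and Branson, 2015] Nakul Verma and Kristin Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[Wald, 1949] Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20:595–601, 1949.
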